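# The Price of Orthogonality in Irreducible Cartesian Tensor Decompositions and Equivariant Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Irreducible Cartesian tensor (ICT) decompositions and bases of equivariant linear maps can be built in two ways. Products of Kronecker deltas are sparse but not orthogonal. The path matrices of Shao et al. (2025) are orthogonal, but have more non-zero entries. We ask whether any construction can have both properties, and prove that none can. For every $d\ge3$, the $O(d)$-equivariant maps of $(\mathbb R^d)^{\otimes n}$ have a basis with $d^n$ non-zero entries per matrix, which is optimal. In every orthogonal basis, all but an exponentially small fraction of the matrices have at least $(d+c_d)^n$ non-zero entries, where $c_d>0$. For large $d$ the bound becomes $d^{(2-O((\log d)^{-1/3}))n}$, so orthogonality asymptotically doubles the exponent. The same bounds hold for well-conditioned bases. In three dimensions we determine the smallest possible supports in an ICT decomposition exactly, and show that every orthogonal decomposition exceeds them exponentially on almost all components. One ingredient is a sharp entropy inequality for isotropic tensors.

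## 1 Introduction

Linear layers of Cartesian equivariant networks belong to the space
$$\mathcal E_{d,n}=\mathrm{End}_{O(d)}\big((\mathbb R^d)^{\otimes n}\big).$$
Pearce-Crump (2023) parameterizes this space by Brauer's products of Kronecker deltas. Each is a $d^n\times d^n$ matrix with only $d^n$ non-zero entries. Shao et al. (2025) instead contract Clebsch–Gordan tensors along paths. For $d=3$, their path matrices give an orthogonal ICT decomposition and an orthogonal basis of $\mathcal E_{3,n}$. They recommend orthogonality for its numerical stability, and they identify storage as the obstacle to reaching rank $10$.

Path matrices are only one choice. For $d=3$ the multiplicities reach $3^{n-o(n)}$, and every orthogonal change of basis in the multiplicity spaces gives another orthogonal decomposition. This raises the following question.

> Can an orthogonal ICT decomposition, or an orthogonal equivariant basis, be about as sparse as the best non-orthogonal one?

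The answer is no, as Table 1 shows.

| Quantity counted | Dense | Optimum without orthogonality | Optimum with orthogonality |
|---|---|---|---|
| Support of a rank-$n$ ICT space | $3^n$ | $3^{n/2+o(n)}$ | between $(\sqrt3+c)^n$ and $2.64^n$ |
| Non-zero entries of a basis matrix, $d=3$ | $9^n$ | $3^n$ | between $(3+c)^n$ and $6.97^n$ |
| The same, any $d\ge3$ | $d^{2n}$ | $d^n$ | at least $(d+c_d)^n$ |
| The same, large $d$ | $d^{2n}$ | $d^n$ | at least $d^{(2-O((\log d)^{-1/3}))n}$ |

*Table 1: Sizes for all but a vanishing fraction of the members, with $d$ fixed and $n\to\infty$.*

The contributions are as follows.

- We find the smallest support of an ICT space of each rank and weight. A single decomposition attains all these minima (Theorem 5).
- We prove that the squared entries of a unit isotropic tensor of rank $m$ have entropy at least $\frac m2\log d$ (Theorem 9).
- We prove that at most $(ed)^{m/2+o(m)}$ isotropic tensors of nearly minimal support can be pairwise orthogonal (Theorem 14). For even $m$, a basis needs $d^{m-o(m)}$ members. Since $e<3$, this gives an exponential gap for every $d\ge3$.
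- We prove that orthogonal bases have almost the dense exponent when $d$ is large (Theorem 19).

Sections 2 and 3 give the preliminaries and formulate the problem. Section 4 contains the constructions, and Sections 5 and 6 prove the lower bounds for orthogonal families. Sections 7–9 cover related works, limitations and conclusions. Auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Isotropic Tensors

The entries $T_w$ of $T\in(\mathbb R^d)^{\otimes m}$ are indexed by words $w\in[d]^m$, where $[d]=\{1,\dots,d\}$. We write $\operatorname{supp}T=\{w:T_w\ne0\}$ and $\|T\|_0=|\operatorname{supp}T|$. Unmarked norms are Euclidean norms of tensors and operator norms of matrices. For a $d\times d$ matrix $M$ and $A\subseteq[m]$, the operator $M^A$ applies $M$ to every index in $A$. We complexify when needed.

A real tensor is *isotropic* if $g^{\otimes m}T=T$ for all $g\in SO(d)$. An equivariant map from rank $n$ to rank $n'$ is an isotropic tensor of rank $m=n+n'$. This identification preserves non-zero entries and the Frobenius inner product.

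**Lemma 1 (Weyl, 1939).** *The $O(d)$-invariant tensors are spanned by products of Kronecker deltas. For $d=3$, the isotropic tensors are spanned by products of deltas with at most one Levi-Civita symbol.*

**Lemma 2.** *For fixed $d$, we have $\dim\mathcal E_{d,n}=\Omega\big(d^{2n}n^{-d(d-1)/4}\big)$.*

### 2.2 Entropy

Logarithms are natural. We write $\mathsf H$ for Shannon entropy, $\mathsf I$ for mutual information, and $h$ for binary entropy. A unit tensor $T$ defines a random word $X$ with law $p(w)=T_w^2$.

We use the inequality of Maassen and Uffink (1988): if $U$ is unitary and $v$ is a unit vector, then
$$\mathsf H(|v|^2)+\mathsf H(|Uv|^2)\ge-2\log\max_{a,b}|U_{ab}|.\tag{1}$$

### 2.3 Null Subspaces and a Trace Bound

For a finite family $\mathcal T$ of unit tensors, let $\Lambda(\mathcal T)$ be the largest eigenvalue of its Gram matrix. An orthonormal family has $\Lambda=1$.

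A subspace $L\subset\mathbb C^d$ is *null* if it is orthogonal to its complex conjugate $\bar L$. We write $P_L$ for its orthogonal projector. The next lemma is the only place where orthogonality enters Theorems 14 and 19.

**Lemma 3.** *Let $L$ be null of dimension $k\ge1$. Put $N=\frac dkP_L$ and $M(z)=(1-z)I+zN$. For any family $\mathcal T$ of unit isotropic tensors of rank $m$, any $A\subseteq[m]$, $0\le z\le1$ and $0<x\le1$,*
$$\sum_{T\in\mathcal T}\langle T,M(z)^AT\rangle\le\Lambda(\mathcal T)\Big(dx+(1-z)\big(d+\tfrac kx\big)\Big)^{|A|}\big(d+\tfrac kx\big)^{m-|A|}.$$

## 3 Problem Formulation

### 3.1 ICT Decomposition

**Definition 4.** An *ICT space* of rank $n$ and weight $l$ is an irreducible $O(3)$-invariant subspace $W\subseteq(\mathbb R^3)^{\otimes n}$ of dimension $2l+1$. Its *support*, $\operatorname{supp}W$, is the union of the supports of its tensors. An *ICT decomposition* expresses $(\mathbb R^3)^{\otimes n}$ as a direct sum of ICT spaces. It is *orthogonal* if the summands are.

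The decomposition matrix $H_W$ is the projection onto $W$ along the other summands. If $W$ is the column space of a path matrix, then $\operatorname{supp}W$ indexes its non-zero rows. We want to minimize these supports, with and without orthogonality. Every decomposition has at least $3^n/(2n+1)$ summands.

### 3.2 Basis of the Equivariant Design Space

For $\mathcal E_{d,n}$, we want to minimize the number of non-zero entries of the basis matrices. We allow arbitrary real coefficients, and we do not require the basis to come from a coupling scheme. A few dense members would be harmless in a large basis, so we seek bounds that hold for almost all members.

## 4 Sparse ICT Decompositions

### 4.1 The Theory and Method

Put $\sigma(j)=3^{j/2}$ for even $j$, and $\sigma(j)=2\cdot3^{(j-1)/2}$ for odd $j$.

**Theorem 5.** *Every ICT space $W$ of rank $n$ and weight $l$ has $|\operatorname{supp}W|\ge\sigma(n+l)$. For each $n$, some ICT decomposition attains equality in every summand.*

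*Proof.* Identify the three letters with the cube roots of unity. The functions $z^j$, for $j=-1,0,1$, are eigenvectors of the rotation by $\theta$ about $(1,1,1)$. With a suitable orientation, their eigenvalues are $e^{ij\theta}$.

The complexification of $W$ contains an eigenvector with eigenvalue $e^{-il\theta}$. This is a Laurent polynomial in $z_1,\dots,z_n$, homogeneous of degree $-l$, with exponents in $\{-1,0,1\}$. Multiplying by $z_1\cdots z_n$ gives a polynomial of degree $n-l$ with the same support on the grid.

Theorem 5 of Alon and Füredi (1993) concerns a polynomial of degree $j$ that does not vanish identically on a product of $n$ three-element sets. Such a polynomial is non-zero on at least
$$\min\Big\{\prod_iy_i:\ y_i\in\{1,2,3\},\ \sum_iy_i\ge3n-j\Big\}$$
points. Here the constraint is $\sum_i(y_i-1)\ge n+l$. Replacing $(2,2)$ by $(3,1)$ lowers the product, so the minimum is $\sigma(n+l)$.

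For attainment, let $\mathcal H_l$ be the symmetric traceless tensors of rank $l$. By Lemma 1, $\mathrm{Hom}_{SO(3)}(\mathcal H_l,(\mathbb R^3)^{\otimes n})$ is spanned by restrictions of products of deltas with at most one Levi-Civita symbol. In a non-zero restriction, no factor contains two of the $l$ input indices. Its image therefore has support of size at most

- $3^l\,3^{(n-l)/2}$, if there is no Levi-Civita symbol;
- $6\cdot3^l\,3^{(n-l-3)/2}$, if the symbol contains no input index;
- $6\cdot3^{l-1}3^{(n-l-1)/2}$, if the symbol contains one input index.

Each number equals $\sigma(n+l)$. For every $l$, select a basis from this spanning set. The equivariant endomorphisms of $\mathcal H_l$ are real scalars, so the images of the selected maps form an ICT decomposition. ∎

This already gives a lower bound on storage.

**Corollary 6.** *The matrices of any orthogonal ICT decomposition of rank $n$ have at least $\frac{2\cdot13^n}{3(2n+1)}$ non-zero entries in total.*

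*Proof.* Restrict $H_W$ to $\operatorname{supp}W$, and rescale it to a positive semidefinite matrix $G$ with unit diagonal. Then
$$\|H_W\|_0\ge\|G\|_F^2\ge\frac{(\operatorname{tr}G)^2}{\operatorname{rank}G}\ge\frac{3^{n+l}}{2n+1}.$$
The character identity $\sum_W\sum_{|j|\le l}t^j=(t+1+t^{-1})^n$ at $t=3$ gives $\sum_W3^l\ge\frac23(13/3)^n$. ∎

Orthogonal decompositions can still be exponentially sparser than dense ones.

**Proposition 7.** *There are orthogonal ICT decompositions in which all but an exponentially small fraction of the summands have support of size at most $2.64^n$. The same holds for orthogonal bases of $\mathcal E_{3,n}$, with the bound $2.64^{2n}$.*

*Proof.* Group the indices in pairs, leaving one over if $n$ is odd. Each pair splits orthogonally into spaces of dimensions $1,3,5$, with supports of sizes $3,6,9$. Decompose every tensor product of these spaces orthogonally, for example by the general parentage scheme of Shao et al. (2025). The support of a summand lies in the support of its product.

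Choose a product with probability proportional to its dimension. Its factors are independent, and the mean logarithm of the support size of a pair is
$$\tfrac19(\log3+3\log6+5\log9)=1.9400\ldots<2\log2.64.$$
By Hoeffding's inequality, the products with support larger than $2.64^n$ have total dimension $3^ne^{-\Omega(n)}$. This proves the first claim. For the second, take the weight-zero summands in rank $2n$ and use Lemma 2. ∎

### 4.2 An Example in Rank Three

Weight one occurs three times in rank three. The spaces $\{\delta_{ij}v_k\}$, $\{\delta_{ik}v_j\}$ and $\{\delta_{jk}v_i\}$ each attain $\sigma(4)=9$, but no two are orthogonal. Path matrices give the orthogonal spaces
$$\{\delta_{ij}v_k\},\qquad\{\delta_{ik}v_j-\delta_{jk}v_i\},\qquad\{\delta_{ik}v_j+\delta_{jk}v_i-\tfrac23\delta_{ij}v_k\},$$
whose supports have sizes $9$, $12$ and $21$. We now show that such a loss grows exponentially with the rank, however the orthogonal spaces are chosen.

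## 5 The Price of Orthogonality

The proof has three parts. First, when an isotropic tensor has nearly minimal support, about half the letters of its random word can be predicted from the earlier ones. Second, varying the reading order produces many different sets of predictable indices. Third, these sets force the tensor to have a large expectation under one fixed positive operator. Lemma 3 limits how many orthogonal tensors can do so.

### 5.1 A Sharp Entropy Inequality

For $d\ge3$, put
$$\kappa=\frac{(d-1)\log(d-1)}{\log d},\qquad\Psi(\pi)=\kappa\,\mathsf H(\pi)-\sum_{a=1}^d\big(\mathsf H(\pi)-h(\pi(a))\big),$$
where $\pi$ is a probability distribution on $[d]$.

**Lemma 8.** *We have $\Psi\ge0$, with equality exactly at the point masses and the uniform distribution.*

Given an order of the indices, let $\pi_i$ be the conditional law of $X_i$ given the earlier letters $X_{<i}$.

**Theorem 9.** *For $d\ge2$, every unit isotropic tensor of rank $m$ satisfies $\mathsf H(X)\ge\frac m2\log d$. For $d\ge3$ and every order of the indices,*
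$$\sum_i\mathbb E\,\Psi(\pi_i)\le\kappa\Big(\mathsf H(X)-\frac m2\log d\Big).\tag{2}$$

*Proof.* For $d=2$, apply (1) to $g^{\otimes m}$, where $g$ is the rotation by $45^\circ$. For $d\ge3$ we use induction on $d$.

Let $Z_a=\{i:X_i=a\}$. Conditioned on $Z_a$, the remaining letters are the random word of an $SO(d-1)$-invariant tensor of rank $m-|Z_a|$. Since $\sum_a|Z_a|=m$,
$$\sum_a\mathsf H(X\mid Z_a)\ge\frac{(d-1)m}2\log(d-1)=\kappa\,\frac m2\log d.$$
The chain rule, followed by dropping some of the conditioning, gives
$$\mathsf H(X\mid Z_a)\le\sum_i\mathsf H(X_i\mid X_{<i},1_{X_i=a})=\sum_i\mathbb E\big[\mathsf H(\pi_i)-h(\pi_i(a))\big].$$
Summed over $a$, the right side is $\kappa\mathsf H(X)-\sum_i\mathbb E\Psi(\pi_i)$. This proves (2), and Lemma 8 completes the induction. ∎

In particular, every non-zero isotropic tensor has $\|T\|_0\ge d^{m/2}$. Products of deltas attain equality. A basis selected from Brauer's spanning set is therefore a sparsest basis of $\mathcal E_{d,n}$.

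### 5.2 Predictable Indices

Fix $d\ge3$, and let $T$ be a unit isotropic tensor with
$$\|T\|_0\le d^{m/2}e^{\varepsilon m}.\tag{3}$$
Until the end of the proof of Theorem 14, $o(1)$ refers to $\varepsilon\to0$. It is uniform in $m$, in $T$ and in the order of the indices.

A set $S\subseteq[m]\setminus\{i\}$ *predicts* $i$ if some letter $a$ has $\mathbb P(X_i=a\mid X_S)>\frac12$. This event depends on $X_S$. The prediction is *wrong* if $X_i\ne a$. Given an order, let $A=A(X)$ be the set of indices predicted by their predecessors. Define the *fiber*
$$F_A(w)=\{w'\in\operatorname{supp}T:\ w'_i=w_i\text{ for all }i\notin A\}.$$

**Lemma 10.** *Under (3), the following hold for every order:*

1. $\mathbb E|A|=(\frac12+o(1))m$;
2. *the expected number of wrong predictions is $o(1)m$;*
3. $\mathbb E\log|F_A(X)|=o(1)m$.

*Proof.* Since $\mathsf H(X)\le\log\|T\|_0$, inequality (2) gives $\sum_i\mathbb E\Psi(\pi_i)\le\kappa\varepsilon m$.

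Let $u$ be a bounded function on the simplex that vanishes and is continuous at each zero of $\Psi$. By compactness, for each $\tau>0$ there is $C_\tau$ with $|u|\le\tau+C_\tau\Psi$. Hence $\sum_i\mathbb E|u(\pi_i)|=o(1)m$. By Lemma 8, this applies to the three functions
$$\mathsf H(\pi)-1_{\max\pi\le1/2}\log d,\qquad1_{\max\pi>1/2}(1-\max\pi),\qquad1_{\max\pi>1/2}\mathsf H(\pi).$$
Also $\sum_i\mathbb E\mathsf H(\pi_i)=\mathsf H(X)=(\frac12\log d+o(1))m$. We obtain 1), 2), and
$$\mathbb E\sum_{i\notin A}\mathsf H(\pi_i)=\big(\tfrac12\log d+o(1)\big)m.\tag{4}$$

For 3), let $w\in\operatorname{supp}T$ and put $q(w)=\prod_{i\in A(w)}p(w_i\mid w_{<i})$. Given a word $w'$, generate a new word in order as follows. At a predicted index, sample from the conditional law. At any other index, copy the letter of $w'$. Abort if the prefix has probability zero.

This procedure outputs $w$ with probability $q(w)$ whenever $w$ and $w'$ agree outside $A(w)$. Summing over $w'\in\operatorname{supp}T$ gives
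$$\sum_wq(w)\,|F_{A(w)}(w)|\le\|T\|_0.$$
By Jensen's inequality,
$$\mathbb E\log|F_A(X)|\le\log\|T\|_0-\mathbb E\log\frac{q(X)}{p(X)}=\log\|T\|_0-\mathbb E\sum_{i\notin A}\mathsf H(\pi_i).$$
Now use (3) and (4). ∎

Isotropy prevents two disjoint sets from reliably predicting the same index at once.

**Lemma 11.** *There is a concave non-decreasing function $\omega$, depending only on $d$ and tending to $0$ at $0$, with the following property. For any unit isotropic tensor and disjoint $S,S'\subseteq[m]\setminus\{i\}$,*
$$\mathbb P(S\text{ and }S'\text{ both predict }i)\le\omega\big(\mathrm{err}(S)+\mathrm{err}(S')\big),$$
*where $\mathrm{err}(S)$ is the probability that $S$ predicts $i$ and is wrong.*

**Lemma 12.** *Assume (3), and choose the order uniformly at random, independently of $X$. Then*
$$\mathsf H(A\mid X)\ge\big(\log2-\tfrac12-o(1)\big)m.$$

*Proof.* Order the indices by independent uniform times $t_1,\dots,t_m\in[0,1]$. Let $D(t)$ be the probability that a uniformly chosen index is predicted by a random set containing each other index with probability $t$. Let $\mathrm{err}(t)$ be the probability of a wrong prediction in the same experiment. Lemma 10 gives
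$$\int_0^1D=\tfrac12+o(1),\qquad\int_0^1\mathrm{err}=o(1).$$

Put $\Delta(a)=\int_0^a(D(t)-t)\,dt$. We claim that $\Delta(a)\le o(1)$ for each fixed $a\in(0,1]$.

Choose $q\in\{1,2,4,\dots\}$ with $\frac1{2q}<a\le\frac1q$. For $t\in[0,1/q]$, assign the indices other than $i$ independently to $2q$ parts. Give $q$ of the parts probability $t$, and the others probability $1/q-t$. Bonferroni's inequality gives
$$q\big(D(t)+D(1/q-t)\big)\le1+\sum_{\text{pairs of parts}}\mathbb P(\text{both predict }i).$$
By Lemma 11 and concavity, each term of the sum has average at most $\omega(2q\int_0^1\mathrm{err})=o(1)$ over $t\in[0,1/q]$.

Integrate over $[b,a]$, where $b=1/q-a$. This gives
$$\int_b^aD\le\frac{a-b}{2q}+o(1)=\int_b^at\,dt+o(1).$$
Thus $\Delta(a)\le\Delta(b)+o(1)$, with $b<\frac1{2q}$. Finitely many repetitions make $b$ as small as we wish, and $|\Delta(b)|\le b$. This proves the claim.

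By concavity, $h(D(t))\le h(t)+(D(t)-t)\log\frac{1-t}t$. We have $\int_0^1h=\frac12$ and $\log\frac{1-t}t=\int_t^{1/2}\frac{da}{a(1-a)}$. Therefore
$$\int_0^1h(D(t))\,dt\le\frac12+\int_0^1\frac{\Delta(a)-1_{a>1/2}\Delta(1)}{a(1-a)}\,da\le\frac12+o(1).$$
The last step uses the claim, $\Delta(1)=o(1)$, and Fatou's lemma, since the integrand has modulus at most $2$.

Finally, the times are independent of each other and of $X$. Hence
$$\mathsf H(A\mid X)=\mathsf I(A,X;t_1,\dots,t_m)\ge\sum_i\mathsf I(1_{i\in A};t_i)\ge m\Big(h\Big(\int_0^1D\Big)-\int_0^1h(D)\Big),$$
where the last step is convexity of mutual information in the channel. The lemma follows. ∎

### 5.3 The Lower Bound

Let $u_a=d^{-1/2}e^{2\pi ia/d}$. For $d\ge3$ we have $\sum_au_a^2=0$, so the line $L=\mathbb Cu$ is null. For this line, the matrix $M(z)$ of Lemma 3 has unit diagonal and off-diagonal entries of modulus $|z|$.

**Lemma 13.** *For each $b\in(0,1)$, there are a probability measure $\mu$ on $[b,1]$ and a constant $C_b$ such that every non-zero tensor $f$, of any rank $j$, satisfies*
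$$\int\langle f,M(z)^{\otimes j}f\rangle\,d\mu(z)\ge\|f\|^2\,\|f\|_0^{-C_b}.$$

**Theorem 14.** *For every $d\ge3$ and $\eta>0$, there is $\varepsilon>0$ such that the following holds for all $m\ge1$. If $\mathcal T$ is a family of unit isotropic tensors of rank $m$, each with at most $d^{m/2}e^{\varepsilon m}$ non-zero entries, then*
$$|\mathcal T|\le\Lambda(\mathcal T)\,(ed)^{m/2}e^{\eta m}.$$

*Proof.* Fix $x\in(0,1)$ with $1+dx\le e^{\eta/2}$, and take $b=1-x^3$ in Lemma 13. Define
$$\theta(A)=d^{-|A|}x^{m-2|A|},\qquad Q=\sum_{A\subseteq[m]}\theta(A)\int M(z)^A\,d\mu(z).$$
For $z\in[b,1]$, we have $dx+(1-z)(d+1/x)\le dx(1+dx)$. Lemma 3 with $k=1$ therefore gives
$$\sum_{T\in\mathcal T}\langle T,QT\rangle\le\Lambda(\mathcal T)\,2^m(1+dx)^m.\tag{5}$$

Now fix $T\in\mathcal T$. For each $A$, apply Lemma 13 to the slices of $T$ obtained by fixing the letters outside $A$. This gives
$$\langle T,QT\rangle\ge\sum_{w\in\operatorname{supp}T}p(w)\sum_A\theta(A)\,|F_A(w)|^{-C_b}.$$
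Apply Jensen's inequality with the joint law of $(X,A)$ from Lemma 12. By Lemmas 10 and 12,
$$\begin{aligned}\log\langle T,QT\rangle&\ge\mathsf H(A\mid X)+\mathbb E\log\theta(A)-C_b\,\mathbb E\log|F_A(X)|\\&\ge\big(\log2-\tfrac12-\tfrac12\log d-o(1)\big)m.\end{aligned}$$
Since $x$ is fixed, we can choose $\varepsilon$ so that the $o(1)$ term is at most $\eta/2$. Comparison with (5) proves the theorem. ∎

**Corollary 15.** *For each $d\ge3$, there is $c>0$ such that the following hold for large $n$.*

1. *In every orthogonal basis of $\mathcal E_{d,n}$, the fraction of matrices with at most $e^{cn}d^n$ non-zero entries is at most $e^{-cn}$.*
2. *If that fraction is at least $\frac12$ in a basis of matrices of unit Frobenius norm, then its Gram matrix has condition number at least $e^{cn}$.*

*Proof.* Choose $\eta$ with $\sqrt{ed}\,e^\eta<d$. Compare Theorem 14, for $m=2n$, with Lemma 2. For 2), the largest Gram eigenvalue is at least that of any subfamily, and the smallest is at most $1$. ∎

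**Corollary 16.** *There is $c>0$ such that, for large $n$ and every orthogonal ICT decomposition of rank $n$, all but an $e^{-cn}$ fraction of the summands satisfy*
$$|\operatorname{supp}W|>e^{cn}\sigma(n+l),$$
*where $l$ is the weight of $W$.*

*Proof.* Take $d=3$ in Theorem 14, with $\sqrt{3e}\,e^\eta=2.9$. Put $c_0=\min(\varepsilon/4,0.01)$.

Each summand of weight above $c_0n$ contains, after complexification, an eigenvector of the Hermitian rotation generator with eigenvalue above $c_0n$. By Hoeffding's inequality, such eigenvectors span a space of dimension at most $3^ne^{-c_0^2n/2}$. This bounds the number of these summands.

Now fix $l\le c_0n$ and an orthonormal basis $(Y_j)$ of $\mathcal H_l$. For each summand $W$ of weight $l$, choose an $SO(3)$-equivariant isometry $\phi_W:\mathcal H_l\to W$. The tensors
$$T_W=(2l+1)^{-1/2}\sum_j\phi_W(Y_j)\otimes Y_j$$
are orthonormal and isotropic of rank $n+l$. They satisfy $\|T_W\|_0\le3^l|\operatorname{supp}W|$.

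If $|\operatorname{supp}W|\le e^{c_0n}\sigma(n+l)$, then $T_W$ satisfies (3) for large $n$. Over all $l\le c_0n$, there are thus at most $(n+1)\,2.9^{1.01n}$ such summands. Since $2.9^{1.01}<3$, both counts are exponentially smaller than $3^n/(2n+1)$. ∎

## 6 Extension to High Dimensions

For large $d$, null subspaces of larger dimension give an almost optimal exponent. For $R\subseteq[d]$, let $P_R$ be the coordinate projector.

**Lemma 17.** *There is an absolute constant $C_1$ with the following property. For $d\ge3$, an integer $1\le k\le d/2$ and a real $1\le r\le d$, some null subspace $L$ of dimension $k$ satisfies*
$$\big\|P_{R'}\big(P_L-\tfrac kdI\big)P_R\big\|\le C_1(r/d)^{1/4}\qquad\text{whenever }|R|,|R'|\le r.$$

The next lemma multiplies such bounds even when the coordinate sets depend on other letters.

**Lemma 18.** *Let $f,f'$ be tensors on an ordered index set $B$. Suppose that $w_i\in R_i(w_{<i})$ for all $i$ and all $w\in\operatorname{supp}f$. Suppose also that $w_i\in R'_i(w_{>i})$ for all $i$ and all $w\in\operatorname{supp}f'$. Then, for any matrices $M_i$,*
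$$\Big|\Big\langle f',\Big(\bigotimes_{i\in B}M_i\Big)f\Big\rangle\Big|\le\|f'\|\,\|f\|\prod_{i\in B}\max\|P_{R'_i}M_iP_{R_i}\|,$$
*where each maximum runs over the values of $R_i$ and $R'_i$.*

**Theorem 19.** *There is an absolute constant $C$ such that the following holds whenever $0<\gamma<1$ and $\gamma^3\log d\ge C$. If $\mathcal T$ is a family of unit isotropic tensors of rank $m\ge1$, each with at most $d^{(1-\gamma)m}$ non-zero entries, then*
$$|\mathcal T|\le\Lambda(\mathcal T)\,(d/2)^m.$$

*Proof.* Set
$$k=\lfloor10^{-16/\gamma}d\rfloor,\qquad\beta=\frac kd,\qquad r=4d^{1-\gamma/2},\qquad\eta=\frac{C_1}\beta\Big(\frac rd\Big)^{1/4}.$$
For large $C$, we have $k\ge1$, $1<r\le d$ and $\log(1/\beta)=O(1/\gamma)$. Hence $\log\eta\le O(1/\gamma)-\frac\gamma8\log d$. Enlarging $C$, we obtain
$$\eta^{\gamma/4}\le\beta/32,\qquad\beta^{\gamma/4}\le10^{-4}.\tag{6}$$
Take $L$ from Lemma 17, and put $N=P_L/\beta$ and $K=N-I$. For $|R|,|R'|\le r$,
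$$\|N\|,\|K\|\le\beta^{-1},\qquad\|P_{R'}KP_R\|\le\eta\le1,\qquad\|N^{1/2}P_R\|^2\le2.\tag{7}$$
Fix $T\in\mathcal T$. We will prove that
$$\max_{|A|\ge\gamma m/4}\langle T,N^AT\rangle\ge1152^{-m}.\tag{8}$$

**Step 1: read the indices forwards.** Let $R_i(w_{<i})$ be the set of letters whose conditional probability under $p$ is at least $1/r$. It has at most $r$ elements. Put $B(w)=\{i:w_i\in R_i(w_{<i})\}$, and choose $B$ with $\mathbb P(B(X)=B)\ge2^{-m}$.

For each assignment $v$ of letters to $B^c$,
$$\mathbb P\big(B(X)=B,\ X_{B^c}=v\big)\le r^{|B|-m}.$$
Indeed, each conditional probability outside $B$ is below $1/r$, and the products of those inside $B$ sum to at most $1$.

Let $T_v$ be the slice of $T$ at $v$. Call $v$ *good* if $\|T_v\|_0\le r^{|B|-\gamma m/2}$. At most $\|T\|_0\,r^{\gamma m/2-|B|}$ assignments are not good. Together they contribute at most $\|T\|_0\,r^{\gamma m/2-m}\le4^{-m}$ to $\mathbb P(B(X)=B)$.

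Let $f$ be the restriction of $T$ to the words with $B(w)=B$ and $w_{B^c}$ good. Then
$$\langle T,f\rangle=\|f\|^2\ge2^{-m}-4^{-m}\ge4^{-m}.\tag{9}$$

**Step 2: read each good slice backwards.** Put the uniform distribution on the support of a non-zero good slice $T_v$. For $i\in B$, let $R'_i(w_{>i})$ be the set of letters whose conditional probability, given the later letters, is at least $1/r$.

Along any word, these conditional probabilities multiply to $1/\|T_v\|_0$. As $v$ is good, the set $B'(w)=\{i\in B:w_i\in R'_i(w_{>i})\}$ has at least $\gamma m/2$ elements. Split $T_v$ into at most $2^m$ pieces according to $B'(w)$.

Let $U\subseteq B$ with $|U|<\gamma m/4$. Apply Lemma 18 to each piece and to $f_v$, taking $R'_i=[d]$ outside $B'$. By (7), each index in $B'\setminus U$ contributes a factor at most $\eta$, and every other index at most $\beta^{-1}$. Summing over the pieces, and applying Cauchy–Schwarz over $v$, gives
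$$|\langle T,N^UK^{B\setminus U}f\rangle|\le2^m\beta^{-m}\eta^{\gamma m/4}\le16^{-m}.\tag{10}$$

**Step 3: expand the identity.** Since $I=N-K$,
$$\langle T,f\rangle=\sum_{U\subseteq B}(-1)^{|B\setminus U|}\langle T,N^UK^{B\setminus U}f\rangle.$$
By (10), the terms with $|U|<\gamma m/4$ total at most $8^{-m}$ in modulus.

In the remaining terms, substitute $K=N-I$. This produces at most $3^m$ terms $\pm\langle T,N^Af\rangle$, with $A\subseteq B$ and $|A|\ge\gamma m/4$. Lemma 18 with all $R'_i=[d]$, together with (7), gives $\|(N^{1/2})^Af\|\le2^{m/2}$. By (9) and Cauchy–Schwarz,
$$8^{-m}\le4^{-m}-8^{-m}\le(3\sqrt2)^m\max_{|A|\ge\gamma m/4}\langle T,N^AT\rangle^{1/2}.$$
This proves (8).

**Step 4: sum over the family.** Lemma 3 with $z=1$ and $x=\beta$, followed by (6), gives
$$\sum_{T\in\mathcal T}\ \sum_{|A|\ge\gamma m/4}\langle T,N^AT\rangle\le\Lambda(\mathcal T)\,2^m(2d)^m\beta^{\gamma m/4}\le\Lambda(\mathcal T)\Big(\frac{4d}{10^4}\Big)^m.$$
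Combine this with (8) and $4\cdot1152/10^4<\frac12$. ∎

**Corollary 20.** *Fix $d$ and $0<\gamma<1$ with $\gamma^3\log d\ge C$. Both parts of Corollary 15 hold with $d^{2(1-\gamma)n}$ in place of $e^{cn}d^n$.*

*Proof.* Compare Theorem 19, for $m=2n$, with Lemma 2. ∎

Taking $\gamma=(C/\log d)^{1/3}$ gives the last row of Table 1.

## 7 Related Works

Explicit ICT decompositions were developed by Coope et al. (1965), Andrews and Ghoul (1982), and Bonvicini (2024). Zou et al. (2001) give a recursive orthogonal decomposition. The closest work is Shao et al. (2025), whose comparison of orthogonal bases with the spanning sets of Pearce-Crump (2023) prompted our question. Kearsley and Fong (1975) select independent isotropic tensors from such spanning sets, and Bouzas (2026) revisits this selection through Gram matrices. These works construct particular bases. We know of no earlier separation between the sparsity of all orthogonal bases of these spaces and that of non-orthogonal ones.

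For general matrices, Cheon and Shader (2000) show that an orthogonal matrix of order $s$ with a full column needs on the order of $s\log s$ non-zero entries. Orthogonality thus costs a logarithmic factor in the space of vectors with zero sum. In our setting it costs a positive power of the dimension.

Several of our tools have precedents.

- When a real Hadamard matrix of order $d$ exists, the entropy bound in Theorem 9 follows directly from Maassen and Uffink (1988). The induction supplies the other dimensions, including $d=3$, and the remainder term (2).
- Lemma 11 is a monogamy statement in the spirit of Tomamichel et al. (2013).
- The function $D$ in Lemma 12 is an analogue of the EXIT function in coding theory (Kudekar et al., 2017). Its dyadic pairing is a familiar device in probabilistic bin packing.
- Lemma 13 uses the complex-analytic method of Borwein and Erdélyi (1997). Related inequalities for sparse functions appear in population recovery (Lovett and Zhang, 2015; De et al., 2016).
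- Lemma 17 follows the standard net argument for restricted isometries (Baraniuk et al., 2008).

## 8 Discussion

### 8.1 Relation to Other Works

Corollary 15 makes the stability argument of Shao et al. (2025) quantitative. Every basis selected from Brauer's spanning set is exponentially ill-conditioned, and so is every other normalized basis of nearly the same sparsity. Conversely, no coupling order or mixing of paths can give an orthogonal basis the sparsity of Brauer's matrices. Theorems 14 and 19 also apply to $SO(d)$ and to maps between different ranks.

### 8.2 Limitations

We count non-zero Cartesian entries. The bounds do not prevent a basis from being stored or applied efficiently in factored form.

The constants $c$ in Corollaries 15 and 16 come from a compactness argument, and we have not computed them. These corollaries therefore give no numerical bound at small ranks. We also do not determine the optimal orthogonal growth rate for $d=3$. Per index, it lies in $(\sqrt3,\,2.64]$.

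## 9 Conclusion

Products of deltas and Levi-Civita symbols give ICT decompositions with the smallest supports, and products of deltas give the sparsest equivariant bases. Orthogonality enlarges almost all of these supports exponentially, for ICT decompositions in three dimensions and for equivariant bases in every dimension $d\ge3$. As $d$ grows, the optimal exponent for an orthogonal basis approaches that of a dense matrix.

## Appendix A. Proofs

**Proof of Lemma 2.** The dimension equals $\int_{O(d)}(\operatorname{tr}g)^{2n}\,dg$. The integrand is non-negative, and $\operatorname{tr}g=d-\frac12\|g-I\|_F^2$. On the ball $\|g-I\|_F\le(2n)^{-1/2}$, the integrand is at least $d^{2n}/2$. This ball has Haar measure $\Omega(n^{-d(d-1)/4})$. ∎

**Proof of Lemma 3.** We have $P_L-P_{\bar L}=iJ$, with $J$ real and antisymmetric. For isotropic $T$, the identity $(e^{tJ})^{\otimes m}T=T$ extends analytically to complex $t$. Thus $(G^{1/2})^{\otimes m}T=T$, where
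$$G=\exp\big((\log x)(P_L-P_{\bar L})\big).$$
Since $\sum_TTT^*\preceq\Lambda(\mathcal T)I$ and $M(z)\succeq0$,
$$\sum_T\langle T,M(z)^AT\rangle\le\Lambda(\mathcal T)\operatorname{tr}\big(G^{\otimes m}M(z)^A\big).$$
The trace factors over the indices. Finally, $\operatorname{tr}(GN)=dx$ and $\operatorname{tr}G=d-2k+kx+k/x\le d+k/x$. ∎

**Proof of Lemma 8.** Put
$$\lambda=d-1-\kappa=\frac{(d-1)\log\frac d{d-1}}{\log d}\in(0,1).$$
Then $\Psi(\pi)=\sum_a\psi(\pi(a))$, where $\psi(t)=\lambda t\log t-(1-t)\log(1-t)$. Substitution shows that $\Psi$ vanishes at the point masses and at the uniform distribution. It suffices to show that a minimizer $\pi$ that is not a point mass is uniform.

Since $\psi'(0+)=-\infty$, every coordinate of $\pi$ is positive. The function $\psi''(t)=\lambda/t-1/(1-t)$ is positive below some $t_0$ and negative above it. By second-order optimality, at most one coordinate exceeds $t_0$. The others share a value of $\psi'$, so they are equal. Up to order, therefore,
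$$\pi=(t,\dots,t,y),\qquad y=1-(d-1)t,\qquad0<t\le1/d.$$

Let $\varphi(t)$ be the value of $\Psi$ along this segment. Then $\varphi(0)=\varphi(1/d)=\varphi'(1/d)=0$. Moreover $\varphi'(0+)=+\infty$, because $\lambda<1$. Differentiating twice gives
$$\varphi''(t)=(d-1)\,\frac{\lambda(1-t)-y}{t(1-t)y}.$$
The numerator is a non-zero affine function of $t$, so $\varphi''$ has at most one zero. By Rolle's theorem, a zero of $\varphi$ in $(0,1/d)$ would force two. Hence $\varphi>0$ on $(0,1/d)$, and the minimizer has $t=1/d$. ∎

**Proof of Lemma 11.** Put $\xi=\mathrm{err}(S)+\mathrm{err}(S')$. Let $E_a$ be the coordinate projector, acting on the indices in $S$, onto the assignments that predict the letter $a$. Define $E'_a$ likewise for $S'$. Let $P_a$ project index $i$ onto the letter $a$.

Write $E_{g,a},E'_{g,a},P_{g,a}$ for their conjugates by $g^{\otimes m}$. Put $E_g=\sum_aE_{g,a}$ and $E'_g=\sum_aE'_{g,a}$. By isotropy, for every $g\in SO(d)$,
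$$\sum_a\|(I-P_{g,a})E_{g,a}T\|^2=\mathrm{err}(S),\qquad\|E_gE'_gT\|^2=\mathbb P(\text{both predict }i).$$
The first identity also holds for $S'$.

For $g,g'\in SO(d)$, let $c(g,g')=\max_{a,b}|(g^\top g')_{ab}|$. Then
$$(I-P_{g,a})+(I-P_{g',b})\succeq(1-c(g,g'))I.$$
Evaluate this on $E_{g,a}E'_{g',b}T$, and sum over $a$ and $b$. Operators on disjoint indices commute, so
$$(1-c(g,g'))\,\langle T,E_gE'_{g'}T\rangle\le\xi.$$
Let $\bar E$ and $\bar E'$ be the Haar averages of $E_g$ and $E'_g$. It follows that
$$\langle T,\bar E\bar E'T\rangle\le\rho(\xi):=\iint\min\Big(1,\frac\xi{1-c(g,g')}\Big)\,dg\,dg'.$$
The function $\rho$ is concave and non-decreasing. It tends to $0$ at $0$, because $c(g,g')<1$ almost everywhere.

The operators $\bar E$ and $\bar E'$ are positive semidefinite and commute. For $\tau>0$, use their spectral projectors to write $T=T_1+T_2+T_3$ orthogonally. Here $\bar E\le\tau$ on the first part, $\bar E'\le\tau$ on the second, and both exceed $\tau$ on the third. Then $\|T_3\|^2\le\rho(\xi)/\tau^2$.

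The triangle inequality in $L^2(dg)$ gives
$$\mathbb P(\text{both predict }i)^{1/2}\le\langle T_1,\bar ET_1\rangle^{1/2}+\langle T_2,\bar E'T_2\rangle^{1/2}+\|T_3\|\le2\sqrt\tau+\frac{\sqrt{\rho(\xi)}}\tau.$$
Take $\tau=\rho(\xi)^{1/3}$, or let $\tau\to0$ if $\rho(\xi)=0$. The lemma holds with $\omega=9\rho^{1/3}$. ∎

**Proof of Lemma 13.** Normalize $\|f\|=1$, and put $\varphi(z)=\langle f,M(z)^{\otimes j}f\rangle$. This polynomial has $\varphi(0)=1$ and is non-negative on $[0,1]$. For complex $|z|\le1$, every entry of $M(z)^{\otimes j}$ has modulus at most $1$. Hence
$$|\varphi(z)|\le\Big(\sum_w|f_w|\Big)^2\le\|f\|_0.$$

Consider harmonic measure at $0$ for the unit disc slit along $[b,1]$. Let $\alpha>0$ be the mass of the slit, and let $\mu$ be the normalized restriction to the slit. Since $\log|\varphi|$ is subharmonic,
$$0\le\alpha\int\log\varphi\,d\mu+(1-\alpha)\log\|f\|_0.$$
Jensen's inequality gives the claim with $C_b=(1-\alpha)/\alpha$. ∎

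**Proof of Lemma 17.** Let $L_0$ be spanned by the vectors $\mathbf e_{2a-1}+i\mathbf e_{2a}$, for $1\le a\le k$. For Haar-random $g\in SO(d)$, the subspace $L=gL_0$ is null. Schur's lemma gives $\mathbb EP_L=\frac kdI$.

We use concentration on $SO(d)$, for $d\ge3$ (Meckes, 2019, Theorem 5.17). A function that is $2$-Lipschitz in the Frobenius metric deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$, where $c>0$ is absolute. This applies to $g\mapsto\langle v,P_Lv\rangle$ for each unit vector $v$.

Let $j=\min(d,\lfloor2r\rfloor)$. For each set of $j$ coordinates, choose a $\frac14$-net of its complex unit sphere with at most $81^j$ points. These nets have at most $(81ed/j)^j$ points in total. By a union bound, some $L$ satisfies
$$\big|\langle v,(P_L-\tfrac kdI)v\rangle\big|=O\Big(\sqrt{\tfrac jd\log\tfrac{ed}j}\Big)=O\big((r/d)^{1/4}\big)$$
at all of them. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on a $\frac14$-net. Apply this to a set of $j$ coordinates containing $R\cup R'$. ∎

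**Proof of Lemma 18.** Number the indices $1,\dots,j$. Let $O_i$ act on index $i$ by the matrix
$$P_{R'_i(y_{>i})}\,M_i\,P_{R_i(y_{<i})},$$
where $y$ denotes the letters at the other indices. This operator is block diagonal, so its norm is at most the $i$th factor in the claim.

In the product $O_1O_2\cdots O_j$, the operator $O_i$ sees the input letters before $i$ and the output letters after $i$. The $(w',w)$ entry of the product is therefore
$$\prod_i1_{w'_i\in R'_i(w'_{>i})}\,(M_i)_{w'_iw_i}\,1_{w_i\in R_i(w_{<i})}.$$
This agrees with the entry of $\bigotimes_iM_i$ on $\operatorname{supp}f'\times\operatorname{supp}f$. The claim follows from submultiplicativity of the operator norm. ∎
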